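# Convex Hulls of Gas Networks with Storage: A Complete Characterization of Second-Order Cone Representability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okumuşoğlu and Kocuk proved that the feasible set of a single gas pipe has a second-order cone representable convex hull. We extend this theorem to entire passive networks, including flow conservation, loads and storage, and determine exactly how far it extends. Call the union of all paths between storage nodes the core of the network. With at least two storage nodes, the convex hull is second-order cone representable for all data if and only if the core is a path with at most three storage nodes or a cycle with two. In these cases we construct an exact formulation of size $O(n^2)$, where $n$ is the number of nodes. In every other case there are data for which no formulation exists, even with power and exponential cones. The construction rests on a general result: two univariate semialgebraic equations over an arbitrary polytope have a second-order cone representable convex hull. Three Weymouth equations need not. Finally, semidefinite formulations exist for every network with two storage nodes, but may fail to exist with three.

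**Keywords:** Gas networks, Convex hull, Second-order cone programming, Extended formulations

## 1 Introduction

Global optimization methods for gas networks depend on convex relaxations of the pressure loss equations. The usual practice is to relax each pipe separately. Even if each pipe is replaced by its exact convex hull, three kinds of interaction are left out of the convexification:

- **Shared pressures:** adjacent pipes have a pressure variable in common.
- **Flow conservation:** loads and storage limits couple the flows of different pipes.
- **Cycles:** the pressure losses along parallel routes must agree.

We ask which networks can be convexified exactly with all of these interactions included.

### 1.1 Literature Review

Okumuşoğlu and Kocuk [1, Theorem 1] show that the convex hull of the feasible set of one pipe is second-order cone representable (SOCr). They also give a power cone representation for one compressor. Santana and Dey [2] prove SOC representability for any single quadratic equation over a polytope. Convex hull results for two quadratic constraints [3, 4] do not allow an arbitrary polytope. Liers et al. [5] convexify several gas network constraints simultaneously by a separation method based on convex envelopes.

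For one-dimensional sets, Scheiderer [6] proves that convex hulls have semidefinite representations with small blocks, and are SOCr in $\mathbb R^3$. In higher dimensions, semidefinite representations need not exist [7].

Obstructions to representations by small cones were found by Fawzi [8] and developed by Averkov [9] and Saunderson [10]. They require large sets of extreme points in which every pair spans a face. For arbitrary three-dimensional cones, the criterion of [10] requires this of every triple.

We are not aware of an earlier characterization of the gas networks that have an exact conic formulation.

### 1.2 Our Contributions

- **Two pipe equations over a polytope.** Theorem 1 shows that two equations $u=\varphi(x)$ and $v=\psi(y)$, coupled by any polytope, have an SOCr convex hull. It covers the Weymouth law and every other power law with a positive rational exponent, and it needs no genericity assumption.
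- **Characterization of networks.** Theorem 2, our principal result, lists all passive networks whose convex hull is SOCr for all data, and gives a formulation of size $O(n^2)$ for them. The theorem of [1] on pipes is the case $n=2$. For the converse, we prove an obstruction that applies to all three-dimensional cones and needs only some pairs of points to span faces.
- **Semidefinite formulations.** Theorem 3 shows that two is the largest number of storage nodes for which a semidefinite formulation always exists.

Section 2 sets up the model, Section 3 contains the results and proofs, and Section 4 concludes.

## 2 Problem Formulation

### 2.1 Problem Setting

Let $\mathcal G=(\mathcal N,\mathcal P)$ be a connected simple graph with $n$ nodes. Its edges are pipes, oriented arbitrarily. Pipe $(i,j)$ carries a flow $f_{ij}$ of either sign, and node $i$ has a potential (squared pressure) $\pi_i$. The injection $d_i(f)$ at node $i$ is its outflow minus its inflow. Injections may vary at a set $\mathcal S\subseteq\mathcal N$ of *storage nodes* and are fixed elsewhere. The feasible set for one period is

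$$
\mathcal X:=\left\{(f,\pi):\ \begin{array}{ll}\pi_i-\pi_j=w_{ij}|f_{ij}|f_{ij},\quad \underline f_{ij}\le f_{ij}\le\bar f_{ij}&(i,j)\in\mathcal P\\ \underline\pi_i\le\pi_i\le\bar\pi_i,\quad \underline d_i\le d_i(f)\le\bar d_i& i\in\mathcal N\end{array}\right\}.
$$

The *data* are the resistances $w_{ij}>0$ and the finite bounds, subject to $\underline d_i=\bar d_i$ for $i\notin\mathcal S$. A single pipe with $\mathcal S=\mathcal N$ and loose injection bounds gives the Weymouth set of [1].

We use the following classical fact [11]. Given injections that sum to zero, the pipe equations determine the flow uniquely, and the potentials up to a common shift. This flow is the unique minimizer of the energy $\sum_e w_e|f_e|^3$ among all flows with those injections. In particular, $\mathcal X$ is empty or a segment if $|\mathcal S|\le1$. We assume $|\mathcal S|\ge2$ from now on.

### 2.2 The Core of a Network

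The *core* $\mathcal H$ is the union of all simple paths joining two storage nodes.

**Lemma 1.** *The core is a connected union of blocks of $\mathcal G$. Each node $i$ has a root $r(i)$ in $\mathcal H$ such that $\pi_i-\pi_{r(i)}$ is constant on $\mathcal X$. All flows outside $\mathcal H$ are constant on $\mathcal X$.*

*Proof.* In a 2-connected block, every edge lies on a path between any two prescribed distinct nodes. Hence $\mathcal H$ contains each block in which it has an edge, and it is clearly connected. A path avoiding the edges of $\mathcal H$ therefore cannot join two nodes of $\mathcal H$.

So after deleting the edges of $\mathcal H$, each component contains exactly one node of $\mathcal H$, its root. The other nodes of the component have fixed injections. Uniqueness of the flow on that component gives the claim. ∎

## 3 Main Results

We treat two equations over a polytope in Section 3.2, networks in Section 3.3, and semidefinite formulations in Section 3.4.

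### 3.1 Notation

A *formulation* of a convex set is a description

$$\{z:\ \exists z'\ \text{ such that }\ T_k(z,z')\in C_k,\ k=1,\dots,m\},$$

with affine maps $T_k$ and closed convex cones $C_k$. Its size is the number of variables and constraints. The set is SOCr, SDr or 3Cr if the $C_k$ can be chosen as second-order cones, positive semidefinite cones, or arbitrary closed convex cones in $\mathbb R^3$, respectively. Second-order cones decompose into three-dimensional ones. Thus 3Cr covers every combination of linear, second-order, power and exponential cone constraints.

We use the following known facts.

**(F1)** All three classes are closed under affine images. SOCr sets are closed under finite intersections and Minkowski sums. The convex hull of a finite union of compact SOCr sets is SOCr, by the usual disjunctive formulation [12].

**(F2)** The convex hull of a compact semialgebraic set of dimension at most one is SDr. It is SOCr if the set lies in $\mathbb R^3$ [6, Theorem 1.3 and Corollary 1.4].

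**(F3)** A semialgebraic function on an open set is analytic outside the zero set of a nonzero polynomial. Semialgebraic choices can be made from a semialgebraic family of nonempty sets [13].

**(F4)** Suppose that $\operatorname{conv}(Z)$ has a formulation. After each $C_k$ is replaced by a suitable face, some feasible point is mapped into all the relative interiors. Choose a feasible $z'$ for each $z\in Z$, and put $a_k(z)=T_k(z,z')$ and $a_0(z)=1$. By conic duality, every affine function $\ell$ that is nonnegative on $Z$ satisfies

$$\ell(z)=\sum_{k=0}^m\langle a_k(z),b_k(\ell)\rangle\qquad(z\in Z)\tag{1}$$

for some $b_0(\ell)\ge0$ and $b_k(\ell)\in C_k^*$. This is the factorization of Gouveia, Parrilo and Thomas [14].

### 3.2 Convexification of two pipe equations over a polytope

**Theorem 1.** *Let $\varphi,\psi:\mathbb R\to\mathbb R$ be continuous and semialgebraic, and let $\mathcal B\subseteq\mathbb R^4\times\mathbb R^d$ be a polytope. Then the convex hull of*

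$$\mathcal Z:=\{(x,y,u,v,z)\in\mathcal B:\ u=\varphi(x),\ v=\psi(y)\}$$

*is SOCr. If $\varphi(t)=\psi(t)=t^2$, the formulation is explicit, and its size is bounded in terms of the number of inequalities describing $\mathcal B$.*

The proof passes from curves to regions cut out by one inequality, and then to general regions. Write

$$\Phi(x,y)=(x,y,\varphi(x),\psi(y)),\qquad K(\Omega)=\operatorname{conv}\Phi(\Omega)\quad\text{for }\Omega\subseteq\mathbb R^2 .$$

An affine function composed with $\Phi$ has the form $A(x)+B(y)$, with $A\in\operatorname{span}\{1,x,\varphi\}$ and $B\in\operatorname{span}\{1,y,\psi\}$. In this subsection $A,B$ always denote such functions, and $I,J$ denote compact intervals.

An *arc* is an axis-parallel segment, or a set $\{(x,y)\in I\times J:A(x)+B(y)=0\}$ with $A$ and $B$ strictly monotone on $I$ and $J$.

**Lemma 2.** *For every arc $\Gamma$, the set $K(\Gamma)$ is SOCr. If $\varphi(t)=\psi(t)=t^2$, three second-order cones in $\mathbb R^3$ suffice.*

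*Proof.* The set $\Phi(\Gamma)$ lies in a hyperplane of $\mathbb R^4$, so (F2) gives the first claim. For the second we count zeros of extreme nonnegative polynomials, as is classical for Chebyshev systems [15] and as is done in [16] for monomial curves.

If $\Gamma$ is a segment, $K(\Gamma)$ is an affine image of $\{(t,s):t^2\le s\le t\}$. Suppose it is not. Separate affine substitutions in $x$ and $y$, and the exchange of $x$ and $y$, induce affine automorphisms of $\mathbb R^4$. By completing squares and using monotonicity, we may assume that $\Gamma$ is a piece of

$$\{y=x^2,\ x\ge0\}\qquad\text{or}\qquad\{\sigma x^2+y^2=1,\ x,y\ge0\},\quad\sigma=\pm1 .$$

The second curve is parametrized by $(2t,\,1-\sigma t^2)/(1+\sigma t^2)$. After further affine substitutions, all cases take the form

$$(x,y)=(t,t^2)/D,\qquad D=1+\sigma t^2>0,\qquad t\in[a,b].$$

Here $\sigma\in\{-1,0,1\}$, $0\le a<b$, and $b\le1$ if $\sigma=1$. The polynomial $D^2$ and the entries of $D^2\Phi$ span

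$$V=\operatorname{span}\{1,\ t+\sigma t^3,\ t^2,\ t^4\}.$$

Let $V_+$ be the closed pointed cone of elements of $V$ that are nonnegative on $[a,b]$. We claim that its extreme elements vanish at $a$ or at $b$.

Let $p\in V_+$ be positive at both ends. Suppose $p$ is a multiple of $(t-r)^2(t-s)^2$ with $r,s\in(a,b)$. Comparing the coefficients of $t$ and $t^3$ gives $\sigma rs=1$, which is impossible. Hence $p$ has either no zero in $[a,b]$, or a single zero of multiplicity two. Since $\dim V=4$, there is $\tilde p\in V$, not proportional to $p$, such that $\tilde p/p$ is bounded on $[a,b]$. Then $p\pm\epsilon\tilde p\in V_+$ for small $\epsilon$, which proves the claim.

By the Markov–Lukács theorem [15], a polynomial of degree at most three that is nonnegative on $[a,b]$ is a sum of terms $(t-a)g^2$ and $(b-t)g^2$ with $g$ affine. By the claim, every element of $V_+$ is therefore a sum of terms $\omega g^2$ with

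$$\omega\in\{(t-a)^2,\ (t-a)(b-t),\ (b-t)^2\}.$$

Letting $L$ range over the linear functionals on polynomials of degree at most four, we obtain

$$K(\Gamma)=\left\{L(D^2\Phi):\ L(D^2)=1,\ \begin{pmatrix}L(\omega)&L(t\omega)\\L(t\omega)&L(t^2\omega)\end{pmatrix}\succeq0\ \text{ for these three }\omega\right\}.$$

Indeed, scaled point evaluations show that the right side contains $\Phi(\Gamma)$. Conversely, if an affine function $\ell$ is nonnegative on $\Phi(\Gamma)$, then $D^2\ell(\Phi)\in V_+$, so $\ell$ is nonnegative on the right side. Each $2\times2$ condition is a second-order cone constraint. ∎

The next lemma expresses the hull of a region through the hull of its boundary. Let $e_u,e_v$ be the unit vectors of the coordinates $u,v$.

**Lemma 3.** *Let $\varphi,\psi$ be convex on $I,J$, and let $\Omega\subseteq I\times J$ be compact. Let $Y\supseteq\Phi(\Omega)$ be convex. Suppose that every affine function that is nonnegative on $\Phi(\Omega)$ and has positive coefficients of $u$ and $v$ is nonnegative on $Y$. Then*

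$$K(\Omega)=\big(K(\partial\Omega)-\mathbb R_+e_u\big)\cap\big(K(\partial\Omega)-\mathbb R_+e_v\big)\cap Y .$$

*Proof.* Each point of $\Omega$ lies on a horizontal segment with ends in $\partial\Omega$. By convexity of $\varphi$, its image belongs to the first set. Vertical segments give the same for the second set. This proves "$\subseteq$".

Conversely, let an affine function be nonnegative on $\Phi(\Omega)$. If its coefficient of $u$ is nonpositive, it is nonnegative on the first set. If its coefficient of $v$ is nonpositive, it is nonnegative on the second. Otherwise it is nonnegative on $Y$. Since $K(\Omega)$ is closed, "$\supseteq$" follows. ∎

**Proposition 1.** *Let $\varphi,\psi$ be convex and $A,B$ strictly monotone on $I,J$. If $\Omega=\{(x,y)\in I\times J:A(x)+B(y)\ge0\}$, then $K(\Omega)$ is SOCr.*

*Proof.* The boundary $\partial\Omega$ is a union of at most five arcs, so $K(\partial\Omega)$ is SOCr.

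Write $A=\alpha+\beta x+\gamma\varphi$, and change coordinates in the $(x,u)$-plane by setting $x'=\alpha+\beta x+\gamma u$. If $\gamma=0$, set $u'=u$. If $\gamma\ne0$, then $A^{-1}$ is convex or concave, and we set $u'=x$ or $u'=-x$ accordingly. This invertible affine map takes the graph of $\varphi$ over $I$ to the graph of a convex function $\tilde\varphi$ over $A(I)$. Treat $(y,v)$ in the same way.

In the new coordinates, $\Omega$ becomes the polygon $\Omega'=\{(x',y')\in A(I)\times B(J):x'+y'\ge0\}$, and $\partial\Omega$ becomes $\partial\Omega'$. Lemma 3 applies there with

$$Y=\{(x',y',u',v'):\ (x',y')\in\Omega',\ u'\ge\tilde\varphi(x'),\ v'\ge\tilde\psi(y')\}.$$

Each of the two epigraphs is the sum of a ray and the convex hull of a graph. Hence $Y$ is SOCr, by Lemma 2 for axis-parallel segments. ∎

We reduce several inequalities to two whose excluded regions are disjoint. The use of disjointness is in the spirit of [17].

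**Proposition 2.** *Let $\mathcal B\subseteq\mathbb R^4$ be a polytope and $\Omega=\Phi^{-1}(\mathcal B)$. Then $K(\Omega)$ is SOCr.*

*Proof.* The compact set $\Omega$ is defined by inequalities $A_k(x)+B_k(y)\ge0$. By (F1), we may cover it by finitely many compact pieces and treat each piece separately.

First cut a bounding box into rectangles $I\times J$ on which $\varphi$ and $\psi$ are each convex or concave, and each $A_k$ and $B_k$ is constant or strictly monotone. Changing the signs of $u,v$ makes $\varphi,\psi$ convex. An inequality with $A_k$ or $B_k$ constant only shrinks the rectangle. Shrink $I$ further so that, for each $x\in I$, each remaining inequality holds for some $y\in J$. If the rectangle degenerates, the piece is empty or an arc.

Otherwise, each inequality reads $y\ge h_k(x)$ or $y\le h_k(x)$, with $h_k:I\to J$ continuous and semialgebraic. Include the two bounds of $J$ among these inequalities. Cut $I$ so that every difference $h_k-h_l$ has constant sign in the interior of each subinterval. On such a subinterval, again called $I$, the piece is

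$$\Omega=\Omega^-\cap\Omega^+,\qquad\Omega^-=\{y\ge h^-(x)\},\qquad\Omega^+=\{y\le h^+(x)\},$$

where $h^-,h^+$ are two of the $h_k$ and all sets are taken in $I\times J$. If $h^->h^+$ in the interior of $I$, the piece has at most two points. So assume $h^-\le h^+$ on $I$.

The graph of each $h^\pm$ is a union of at most two arcs. Hence $K(\partial\Omega)$ is SOCr. By Proposition 1, which includes the case of a full rectangle, so is $Y=K(\Omega^-)\cap K(\Omega^+)$.

It remains to check the hypothesis of Lemma 3. Let $\ell$ be affine and nonnegative on $\Phi(\Omega)$, with positive coefficients of $u$ and $v$. The subset of $I\times J$ where $\ell\circ\Phi<0$ is convex, and hence connected. It is covered by the disjoint relatively open sets $\{y<h^-(x)\}$ and $\{y>h^+(x)\}$, so it lies in one of them. Thus $\ell$ is nonnegative on $K(\Omega^-)$ or on $K(\Omega^+)$, and therefore on $Y$. ∎

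*Proof of Theorem 1.* Let $\Lambda$ be the projection onto $(x,y,u,v)$. Each point of $\mathcal Z$ is a convex combination of the vertices of its $\Lambda$-fiber in $\mathcal B$, and these vertices lie in $\mathcal Z$. Let $F$ be the smallest face of $\mathcal B$ containing such a vertex. Then $\Lambda$ is injective on the affine hull of $F$, since otherwise the vertex could move in two opposite directions within its fiber.

Hence $\operatorname{conv}(\mathcal Z)$ is the convex hull of the sets $\mathcal Z\cap F$ over the faces with this injectivity property. Each such set is affinely isomorphic to $\Lambda(F)\cap\Phi(\mathbb R^2)$. Proposition 2 and (F1) prove the first claim.

For $\varphi(t)=\psi(t)=t^2$, all cuts are defined by polynomials of bounded degree. The numbers of faces, pieces and arcs are therefore bounded in terms of the number of inequalities. Each arc has the formulation of constant size given in Lemma 2. ∎

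### 3.3 Convexification of the feasible set of a network

**Theorem 2.** *For a network $\mathcal G$ with $|\mathcal S|\ge2$ storage nodes, the following are equivalent.*

*(a) $\operatorname{conv}(\mathcal X)$ is SOCr for all data.*

*(b) $\operatorname{conv}(\mathcal X)$ is 3Cr for all data.*

*(c) The core is a path and $|\mathcal S|\le3$, or the core is a cycle and $|\mathcal S|=2$.*

*Under (c), $\operatorname{conv}(\mathcal X)$ has a second-order cone formulation of size $O(n^2)$.*

Condition (c) places no restriction on the length of the core, on the fixed loads, or on the subnetworks attached to the core. We derive the formulation from Theorem 1, and then construct a counterexample on each remaining network.

#### 3.3.1 Second-order cone representable convex hulls

**Proposition 3.** *Under (c), $\operatorname{conv}(\mathcal X)$ has a second-order cone formulation of size $O(n^2)$.*

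*Proof.* Assume $\mathcal X\neq\emptyset$. Write the core as a union of two paths $P_1,P_2$, directed toward a common storage node $o$, that have no inner storage nodes:

- For a path with three storage nodes, $o$ is the middle one.
- For a path with two, $o$ is an end and $P_2$ is trivial.
- For a cycle, both paths start at the other storage node.

Let $x,y$ be the flows on the first pipes of $P_1,P_2$, with $y=0$ if $P_2$ is trivial. By Lemma 1 and flow conservation, there are constants $c_e$ with $f_e=x+c_e$ on $P_1$ and $f_e=y+c_e$ on $P_2$. The flow bounds confine $(x,y)$ to a rectangle.

A node $i$ rooted on $P_1$ has $\pi_i=\pi_o+A_i(x)$, where

$$A_i(x)=\text{const}+\sum_{e\text{ on }P_1\text{ from }r(i)\text{ to }o}w_e|x+c_e|(x+c_e).$$

The potential bounds of these nodes become

$$\max_i\big(\underline\pi_i-A_i(x)\big)\le\pi_o\le\min_i\big(\bar\pi_i-A_i(x)\big).\tag{2}$$

Each difference $A_i-A_j$ is constant or strictly monotone. Thus each index attains the maximum in (2) on an interval, and likewise for the minimum. We can therefore cut the range of $x$ into $O(n)$ intervals, on each of which every $A_i$ is quadratic and both extrema are attained by fixed indices. Treat $y$ and the remaining nodes in the same way.

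On each of the resulting $O(n^2)$ rectangles, $(f,\pi)$ is an affine function of $(x,y,u,v,\pi_o)$, where $u=x^2$ and $v=y^2$. The remaining constraints are linear in these five variables:

- the bounds of the rectangle, and redundant bounds on $u,v$;
- at most four potential bounds;
- at most six injection bounds;
- for a cycle, equality of the total potential drops along $P_1$ and $P_2$.

Their number is bounded by an absolute constant. By Theorem 1, the convex hull of each piece is an affine image of a set with a formulation of constant size. The disjunctive formulation adds one multiplier per piece and one linking equation per node and pipe. ∎

**Remark 1.** Theorem 1 also gives SOC representability under (c) when arbitrary linear side constraints are added. The same holds when core pipes are replaced by elements that conserve flow and have finitely many polyhedral operating modes, such as valves or compressors without fuel consumption. We claim no size bound in these cases.

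#### 3.3.2 An obstruction to three-dimensional cones

Call distinct points $p,q$ of a set $Z$ *paired* if some affine function is nonnegative on $Z$ and vanishes on $Z$ exactly at $p$ and $q$. As in [8–10], the next lemma studies the faces of the cones in the factorization (1).

**Lemma 4.** *Let $Z$ be compact and let $Q\subseteq Z$ be uncountable. Suppose that each $q\in Q$ is a limit of points $p_\nu\in Z$, each of which is paired with all points of $Q$ in some neighborhood of $q$ (depending on $\nu$). Then $\operatorname{conv}(Z)$ is not 3Cr.*

*Proof.* Suppose it is 3Cr, and take the factorization (1). Let $W_k$ be the span of all the vectors $b_k(\ell)$, and replace $a_k(z)$ by its orthogonal projection onto $W_k$. Then (1) still holds, and $a_k(z)$ lies in

$$D_k=\{a\in W_k:\ \langle a,b_k(\ell)\rangle\ge0\ \text{ for all }\ell\}.$$

This is a closed pointed cone of dimension at most three. Since $0\le\langle a_k(z),b_k(\ell)\rangle\le\ell(z)$, each $a_k$ is bounded on $Z$.

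For each $q\in Q$, pass to a subsequence along which $a_k(p_\nu)\to\bar a_k(q)\in D_k$ for all $k$. Then

$$\ell(q)=\sum_k\langle\bar a_k(q),b_k(\ell)\rangle.\tag{3}$$

Let $F_k(q)$ be the smallest face of $D_k$ containing $\bar a_k(q)$. A map on an uncountable set is constant or injective on some uncountable subset. So there is an uncountable $Q'\subseteq Q$ on which each $F_k$ is constant or injective. Let $\mathcal I$ be the set of injective indices. After deleting finitely many points, $\bar a_k(q)\ne0$ for all $q\in Q'$ and $k\in\mathcal I$.

Being uncountable, $Q'$ contains one of its accumulation points. A sufficiently late term $p$ of the sequence for that point satisfies $a_k(p)\ne0$ for all $k\in\mathcal I$. It is also paired with infinitely many points of $Q'$.

A nonzero point of $D_k$ lies in at most three proper faces. Each of these has dimension at most two, and hence finitely many faces. By injectivity, we can choose $q\in Q'$ paired with $p$ such that, for every $k\in\mathcal I$, no proper face of $D_k$ contains both $a_k(p)$ and $\bar a_k(q)$.

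Let $\ell$ be the function that pairs $p$ and $q$. By (1) and (3), the face $D_k\cap b_k(\ell)^\perp$ contains $a_k(p)$ and $\bar a_k(q)$. For $k\in\mathcal I$, it is therefore all of $D_k$. For $k\notin\mathcal I$, it contains the constant face $F_k$. Now (3) shows that $\ell$ vanishes on all of $Q'$, a contradiction. ∎

We apply the obstruction to a curve and to a surface.

**Lemma 5.** *Let $1,\gamma_1,\dots,\gamma_4$ be linearly independent analytic functions on an open interval. Then $\operatorname{conv}\gamma(J)$ is not 3Cr for some compact subinterval $J$.*

*Proof.* The Wronskian is nonzero at some point. By Rolle's theorem and compactness, on a small interval $J$ around that point no nonzero linear combination has five zeros, counted with multiplicity. For distinct $r,s\in\operatorname{int}J$, some nonzero combination vanishes doubly at both. These zeros are exactly double and there are no others, so the combination does not change sign. Thus $\gamma$ is injective on $\operatorname{int}J$, and any two points of $Q=\gamma(\operatorname{int}J)$ are paired. Lemma 4 applies. ∎

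**Lemma 6.** *The convex hull of $Z=\{(x_1,x_2,\|x\|,x_1^2,x_2^2):x\in\mathbb R^2_+,\ \|x\|\le1\}$ is not 3Cr, where $\|\cdot\|$ is the Euclidean norm.*

*Proof.* Identify points of $Z$ with their parameters $x$, and let $Q$ be the open quarter circle. We show that $q\in Q$ is paired with every $p$ that satisfies $0<p_i<q_i$ for $i=1,2$ and is not parallel to $q$. These conditions are open in $q$, and they hold for points $p$ arbitrarily close to $q$. So Lemma 4 will finish the proof.

Define a norm $N$ by

$$N(v)^2=\frac1{1-\langle p,q\rangle}\sum_i\frac{q_iv_i^2}{q_i-p_i}.$$

Expanding the squares gives

$$\|x\|^2=\langle p,q\rangle+(1-\langle p,q\rangle)\,N(x-p)^2-\sum_i\frac{p_i(x_i-q_i)^2}{q_i-p_i}.$$

Hence the ellipse $E=\{x:N(x-p)\le1\}$ lies in the unit disk and meets the unit circle only at $q$. Also $N(q-p)=1$. The function

$$\ell(x)=(1-\|p\|)^2N(x-p)^2-(\|x\|-\|p\|)^2$$

is affine in the coordinates of $Z$, and it vanishes at $p$ and $q$.

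Let $\|x\|\le1$ with $x\ne p,q$. Put $\lambda=N(x-p)>0$ and $e^\pm=p\pm(x-p)/\lambda\in E$. To prove $\ell(x)>0$, we show that $\big|\|x\|-\|p\|\big|<\lambda(1-\|p\|)$.

The unit vector $\hat p=p/\|p\|$ differs from $q$, so $\langle\hat p,e^-\rangle<1$. Therefore

$$\|p\|-\|x\|\le\langle\hat p,p-x\rangle=\lambda\langle\hat p,e^--p\rangle<\lambda(1-\|p\|).$$

For the other direction, suppose first that $\lambda\ge1$. Then $\|x\|-\|p\|\le1-\|p\|\le\lambda(1-\|p\|)$, and equality throughout would force $x=q$. If $\lambda<1$, then $x=(1-\lambda)p+\lambda e^+$, so $\|x\|\le(1-\lambda)\|p\|+\lambda$. Equality would force $e^+=q$ and $q$ parallel to $p$. ∎

#### 3.3.3 Networks without a second-order cone formulation

In the constructions below, injections that are not mentioned are fixed at zero. Bounds that are not mentioned, including injection bounds at the selected storage nodes, are chosen loose.

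A *$0$-branch* is a path with total resistance $1$. For $j\in\{1,2,3,4\}$, a *$j$-branch* is a path with a fixed injection $2j$ at one inner node and total resistance $1/2$ on each side of that node. If the flows on its two sides are $\xi-j>0$ and $\xi+j$, its potential drop is $\xi^2+j^2$. Thus under a drop $z^2$ with $z>6$, a $0$-branch carries the flow $z$ and a $j$-branch carries the flows $\xi_j\mp j$, where

$$\xi_j=\sqrt{z^2-j^2}.$$

Analytic continuation around $z=j$ changes the sign of $\xi_j$ and fixes the other square roots. Consequently

$$1,\ z,\ z^2,\ \xi_1,\ \xi_2,\ \xi_3,\ \xi_4,\ z\xi_1\quad\text{are linearly independent.}\tag{4}$$

**Proposition 4.** *If the core is a path with $|\mathcal S|\ge4$ or a cycle with $|\mathcal S|\ge3$, then $\operatorname{conv}(\mathcal X)$ is not 3Cr for some data.*

*Proof.* Select storage nodes $s_0,s_1,s_2,s_3$ in order along the core. On a cycle, take $s_3=s_0$. On a path, fix $\pi_{s_0}$ and $\pi_{s_3}$ at the same value. Make the three sections between them $0$-branches.

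Let $x_1$ be the flow from $s_0$ to $s_1$, $x_2$ the flow from $s_1$ to $s_2$, and $x_3$ the flow from $s_3$ to $s_2$. Restrict each to $[0,1]$. The only remaining condition on them is $x_3^2=x_1^2+x_2^2$. Since $x_1^2$ and $x_2^2$ are potential differences, the set of Lemma 6 is a linear image of $\mathcal X$. ∎

In particular, a triangle shows that Theorem 1 fails for three equations.

**Proposition 5.** *If the core is neither a path nor a cycle, then $\operatorname{conv}(\mathcal X)$ is not 3Cr for some data.*

*Proof.* **Case 1: the core is a tree.** It has a node $o$ of degree at least three. Select storage nodes $s_1,s_2,s_3$ in three different branches at $o$, and make their paths to $o$ into $0$-branches. Fix $\pi_{s_1}$ and $\pi_{s_2}$ with $\pi_{s_1}-\pi_{s_2}=1$.

An injection $z>6$ at $s_1$ forces the injection $\xi_1$ at $s_2$ and the flow $z+\xi_1$ toward $s_3$. So $\gamma=(z,z^2,\xi_1,(z+\xi_1)^2)$ is a linear function of $(f,\pi)$. By (4), Lemma 5 applies. Restrict the injection at $s_1$ to the interval that it provides.

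**Case 2: the core contains a cycle.** We first find storage nodes $s,t$ and a subgraph $\mathcal H'$ of one of two types:

- (I) an $s$–$t$ path together with a bypass that joins two of its nodes, is otherwise disjoint from it, and does not have $\{s,t\}$ as its ends;
- (II) three internally disjoint $s$–$t$ paths.

By Lemma 1, the core contains a 2-connected block $\mathcal K$. Each node has a gate in $\mathcal K$, namely the node at which all paths from it first meet $\mathcal K$. The storage nodes do not all have the same gate.

Suppose some storage node $s$ lies outside $\mathcal K$. Choose a storage node $t$ with a different gate. A cycle of $\mathcal K$ through both gates, together with paths from the gates to $s$ and $t$, has type (I).

Otherwise $\mathcal H=\mathcal K$. Take a cycle through two storage nodes $s,t$, formed by $s$–$t$ paths $P_1,P_2$. Since $\mathcal K$ is not a cycle, there is a further path $R$ that meets this cycle exactly in its distinct ends $a,b$. If $\{a,b\}=\{s,t\}$, we have type (II). If not, assume that $a$ is an inner node of $P_1$. When $b\in P_1$, the graph $P_1\cup R$ has type (I). When $b\notin P_1$, add to $P_1\cup R$ the part of $P_2$ from $s$ to $b$ to obtain type (I).

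Next, consider $\mathcal H'$ alone, with flow from $s$ to $t$ and drop $z^2$ across the parallel routes. As $\mathcal G$ is simple, at most one of these routes is a single pipe.

- In type (I), make the parallel routes a $0$-branch and a $1$-branch, and make the remaining one or two sections $0$-branches. One such section has drop $(z+\xi_1\pm1)^2$, with the sign depending on its side. Put $\gamma=(z,z^2,\xi_1,(z+\xi_1\pm1)^2)$.
- In type (II), use a $0$-branch, a $1$-branch and a $2$-branch. Put $\gamma=(z,z^2,\xi_1,\xi_2)$.

In both types, $\gamma$ is an affine function of the flows and drops on $\mathcal H'$. By (4), the functions $1,\gamma_1,\dots,\gamma_4$ are linearly independent. The injection $\tau$ at $s$ is analytic in $z$ with positive derivative. We use $\tau$ as the parameter, on an open interval $U$, and denote the flow by $f^\infty(\tau)$.

Now give all other pipes of $\mathcal G$ the resistance $M$, and let $f^M(\tau)$ be the flow in $\mathcal G$ with the same injections. Its energy is at most that of $f^\infty(\tau)$. So as $M\to\infty$ it stays bounded, and each limit point is supported on $\mathcal H'$ and minimizes the energy there. Hence $f^M(\tau)\to f^\infty(\tau)$. The corresponding curves $\gamma^M$ therefore converge pointwise to $\gamma$.

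The map $(\tau,M)\mapsto\gamma^M(\tau)$ is semialgebraic. By (F3), there is $k$ such that $\gamma^M$ has at most $k$ nonanalytic points for all large $M$. Fix $k+1$ disjoint open subintervals of $U$. In each, choose five points at which the vectors $(1,\gamma)$ are linearly independent. For large $M$ the vectors $(1,\gamma^M)$ at these points remain independent, and $\gamma^M$ is analytic on at least one of the subintervals.

Lemma 5 now gives an interval $J$ such that $\operatorname{conv}\gamma^M(J)$ is not 3Cr. If the injection at $s$ is restricted to $J$, then $\gamma^M(J)$ is an affine image of $\mathcal X$. ∎

*Proof of Theorem 2.* Every SOCr set is 3Cr, so (a) implies (b). Propositions 4 and 5 show that (b) implies (c). Proposition 3 shows that (c) implies (a), with the stated size. ∎

### 3.4 Semidefinite representable convex hulls

Semidefinite cones handle more networks, and they have their own threshold.

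**Theorem 3.** *If $|\mathcal S|\le2$, then $\operatorname{conv}(\mathcal X)$ is SDr for every network and all data. There is a network with $12$ nodes, $19$ pipes and three storage nodes for which $\operatorname{conv}(\mathcal X)$ is not SDr for some data.*

The first claim follows quickly from (F2). For the second we use Scheiderer's rescaling obstruction [7], in the following form.

**Lemma 7.** *Let $Z$ be the image of a compact square $U\subseteq\mathbb R^2$ under a continuous semialgebraic map $\zeta$, and let $F$ be a polynomial. Suppose that for each $c\in\operatorname{int}U$ there are affine functions $\ell_\epsilon$, nonnegative on $Z$, such that*

$$\epsilon^{-6}\ell_\epsilon(\zeta(c+\epsilon x))\to F(x)\qquad(\epsilon\downarrow0)$$

*uniformly on the unit disk. If $\operatorname{conv}(Z)$ is SDr, then $F$ is a sum of squares of polynomials.*

*Proof.* Faces of semidefinite cones are isomorphic to semidefinite cones. So by (F3) and (F4), there is a semialgebraic matrix function $A\succeq0$ on $U$ such that each affine $\ell\ge0$ on $Z$ satisfies

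$$\ell\circ\zeta=b_0+\|B^{1/2}A^{1/2}\|_F^2$$

for some $b_0\ge0$ and $B\succeq0$. Thus $\ell\circ\zeta$ is a sum of squares from the finite-dimensional space spanned by $1$ and the entries of $A^{1/2}$.

Choose $c\in\operatorname{int}U$ at which these entries are analytic. Take a basis $g_i$ of the resulting space of germs, adapted to the order of vanishing at $c$. The lowest homogeneous parts $h_i$ of the $g_i$, of degrees $d_i$, are then linearly independent. The vector $G_\epsilon(x)=(\epsilon^{-d_i}g_i(c+\epsilon x))_i$ converges to $h(x)$ uniformly on the disk, and

$$\epsilon^{-6}\ell_\epsilon(\zeta(c+\epsilon x))=G_\epsilon(x)^\top M_\epsilon G_\epsilon(x)\qquad\text{for some }M_\epsilon\succeq0 .$$

Integrate over the disk. Since $\int hh^\top\succ0$, the matrices $M_\epsilon$ are bounded. A limit point $M\succeq0$ gives $F=h^\top Mh$. ∎

*Proof of Theorem 3.* Let $|\mathcal S|=2$. By shifting all potentials, each point of $\mathcal X$ lies between two points of $\mathcal X$ at which some potential is at a bound. The set of these points is compact and semialgebraic. It has at most $2n$ points for each value of the injection at one storage node. Its dimension is thus at most one, and (F2) applies.

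For the second claim, take a node $o$ and storage nodes $s_1,s_2,s_3$. Join each of $s_1,s_2$ to $o$ by a $0$-branch with one pipe and by $j$-branches with two pipes, for $j=1,\dots,4$. Join $o$ to $s_3$ by one pipe of resistance $1$, and fix $\pi_o$. The state is a continuous semialgebraic function $\zeta(x_1,x_2)$ of the injections at $s_1$ and $s_2$.

The pipe to $s_3$ carries $x_1+x_2$ plus a constant. By (4), for large $x_1,x_2$ the affine functions of $\zeta$ therefore include:

- all quadratic polynomials in $x_1+x_2$;
- all functions $g(x_1)$ and $g(x_2)$ with $g$ in a seven-dimensional space $E$ of analytic functions, namely the span of $1,z,z^2,\xi_1,\dots,\xi_4$ expressed through the injection.

Fix a compact interval $J_0$ in this range on which the Wronskian of $E$ does not vanish.

Ahmadi, Dibek and Hall [18, Theorem 3.2] prove that

$$F_0=17x_1^6-20x_1^4+7x_1^2+18x_1+18x_2^4-19x_2^2-19x_2+21-20x_1x_2$$

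is nonnegative but not a sum of squares. The sums of squares of degree at most six form a closed cone. Hence $F=F_0+\delta(x_1^6+x_2^6)$ is not a sum of squares for small $\delta>0$. Write

$$F=p_1(x_1)+p_2(x_2)-10(x_1+x_2)^2,\qquad\deg p_i\le6 .$$

Let $c\in J_0^2$ and $0<\epsilon\le1$. In $\epsilon^6F((x-c)/\epsilon)$, replace each term $\epsilon^6p_i((x_i-c_i)/\epsilon)$ by the element of $E$ with the same Taylor polynomial of order six at $c_i$. These Taylor coefficients are bounded uniformly in $c$ and $\epsilon$, and so is the inverse of the Wronskian matrix. We obtain an affine function $\ell_\epsilon$ with

$$\big|\ell_\epsilon(\zeta(x))-\epsilon^6F((x-c)/\epsilon)\big|\le C\sum_i|x_i-c_i|^7\qquad(x\in J_0^2),\tag{5}$$

where $C>0$ is independent of $c$ and $\epsilon$.

Restrict both injections to an interval $J\subseteq J_0$ of positive length at most $\delta/C$, so that $\mathcal X=\zeta(J^2)$. We have $\epsilon^6F((x-c)/\epsilon)\ge\delta\sum_i(x_i-c_i)^6$. So (5) shows that $\ell_\epsilon\ge0$ on $\mathcal X$ for every $c\in J^2$. It also gives the convergence required in Lemma 7. Since $F$ is not a sum of squares, $\operatorname{conv}(\mathcal X)$ is not SDr. ∎

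## 4 Conclusion

The second-order cone description of a single pipe extends to a whole passive network, for all data, exactly when the core is a path with at most three storage nodes or a cycle with two. Power and exponential cones do not enlarge this class. Semidefinite cones cover every network with two storage nodes, but not every network with three.

The formulations also give valid relaxations for larger networks: select a subnetwork and treat its boundary nodes as storage nodes. We have not tested these relaxations computationally. Two questions remain open here: which networks have an SDr convex hull for all data, and how the classification changes when compressors consume fuel.
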